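# A hyperbolic generalization of discrete AdaBoost, optimal for every normalization of the edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting guarantees for real-valued weak hypotheses usually divide the edge of a hypothesis by its largest output. We give a generalization of discrete AdaBoost, with closed-form coefficients, whose margin error bound has the weighted root mean square in place of this maximum. The exponent of the bound can thereby grow by an arbitrary factor. With a line search, the same algorithm attains the exact optimal error exponent simultaneously for every normalization of the edge, including all $L_p$ and Orlicz norms. The matching lower bound covers every way of combining the weak hypotheses. The algorithm passes each weak hypothesis through an inverse hyperbolic sine before the vote, and some nonlinearity is necessary. With an $L_p$ edge $\gamma$, the best linear vote needs $\Theta(\gamma^{-2}\ln(1/\varepsilon)+(\gamma^p\varepsilon)^{-1/(p-1)})$ rounds to reach error $\varepsilon$, whereas our number of rounds is logarithmic in $1/\varepsilon$ for every $p>1$.

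*Keywords:* AdaBoost; Boosting; Confidence-rated predictions; Lower bounds

## 1. Introduction

A boosting algorithm calls a weak learner on successive reweightings of a sample and merges the answers into an accurate classifier. When the answers are binary, their quality is measured by their *edge*, the weighted average of label times prediction. When they are real-valued, the edge has to be divided by some measure of scale. Nock and Nielsen [15] divide it by the largest absolute output on the sample. If $\mu_t$ is the resulting ratio at round $t$, their AdaBoost$_{\mathbb R}$ drives margin errors down at rate $\exp(-\frac12\sum_t\mu_t^2)$. One large output, even on an example of negligible weight, is enough to make $\mu_t$ tiny.

In this paper, we remove the dependence on the largest output. Our algorithm, AdaBoost$_{\rm hyp}$, outputs $\sum_t\operatorname{arsinh}(\alpha_th_t)$. It has closed-form coefficients and coincides with discrete AdaBoost on binary hypotheses. It converges at rate $\exp(-\frac12\sum_t\rho_t^2)$, where $\rho_t$ is the weighted cosine between the labels and $h_t$. We always have $|\rho_t|\ge|\mu_t|$, and the ratio is unbounded.

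One may then ask whether another measure of scale would call for yet another algorithm. It does not. For every measure satisfying two simple axioms, we determine the best error exponent that any booster can guarantee. The line-search version of AdaBoost$_{\rm hyp}$ attains it without knowing the measure, the edge or the number of rounds.

These gains are out of reach of real AdaBoost, of AdaBoost$_{\mathbb R}$, and of every other algorithm that outputs a linear combination of the weak hypotheses. For instance, when all cosines exceed $\gamma$, the best linear vote needs $\Theta(1/(\gamma^2\varepsilon))$ rounds to reach error $\varepsilon$. Ours needs at most $\lceil2\gamma^{-2}\ln(1/\varepsilon)\rceil$.

Section 2 fixes notation and reviews earlier work. Section 3 gives the algorithm and proves its optimality. Section 4 determines what linear votes can achieve, and Section 5 concludes.

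## 2. Definitions and related work

Let $\mathcal S=\{(\boldsymbol x_i,y_i):1\le i\le m\}$ be a sample from $\mathcal X\times\{-1,+1\}$, with an initial distribution $\boldsymbol u$ whose entries are positive. We write $\mathbf E_{\boldsymbol w}$ for expectation under a distribution $\boldsymbol w$ on $\mathcal S$. The *empirical risk* of $H:\mathcal X\to\mathbb R$ is the $\boldsymbol u$-weight of the examples with $\operatorname{sign}(H(\boldsymbol x))\ne y$.

As in [15], the *margin* of $H$ on $(\boldsymbol x,y)$ is $\tanh(yH(\boldsymbol x)/2)$. For $\theta\in(-1,1)$, the *margin error* $\nu_{\boldsymbol u,H,\theta}$ is the weight of the examples with margin at most $\theta$. These are the examples for which

$$e^{yH(\boldsymbol x)}\le c_\theta:=\frac{1+\theta}{1-\theta}.$$

The empirical risk is at most $\nu_{\boldsymbol u,H,0}$.

> **Input:** $\mathcal S$. Set $\boldsymbol w_1=\boldsymbol u$.
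>
> **For** $t=1,\dots,T$:
> 1. obtain $h_t:\mathcal X\to\mathbb R$ from the weak learner, run on $(\mathcal S,\boldsymbol w_t)$;
> 2. form a vote $f_t:\mathcal X\to\mathbb R$ from $h_t$;
> 3. set $w_{t+1,i}=w_{t,i}\,e^{-y_if_t(\boldsymbol x_i)}/Z_t$, where $Z_t$ makes the weights sum to one.
>
> **Output:** $H_T=\sum_tf_t$.

*Fig. 1. Boosting with general votes.*

For any choice of votes in Fig. 1, unravelling the update gives $\mathbf E_{\boldsymbol u}e^{-yH_T}=\prod_tZ_t$, as in [7,18]. Markov's inequality then yields

$$\nu_{\boldsymbol u,H_T,\theta}\le c_\theta\prod_{t=1}^TZ_t.\tag{1}$$

Real AdaBoost [18] takes $f_t=\alpha_th_t$, with $\alpha_t$ minimizing $Z_t$. For binary $h_t$ this is discrete AdaBoost [7]. AdaBoost$_{\mathbb R}$ also outputs a linear vote, but has a different update. Put $h_t^\star=\max_i|h_t(\boldsymbol x_i)|$ and $\mu_t=\mathbf E_{\boldsymbol w_t}[yh_t]/h_t^\star$. Theorem 1 of [15] states that AdaBoost$_{\mathbb R}$ satisfies

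$$\nu_{\boldsymbol u,H_T,\theta}\le\epsilon_{\boldsymbol u,H^*}+\max\{1,c_\theta\}\exp\Big(-\frac12\sum_{t=1}^T\mu_t^2\Big),\tag{2}$$

where $\epsilon_{\boldsymbol u,H^*}$ is the empirical Bayes risk.

Later algorithms in this line handle more general losses and weights, and still normalize the edge by a maximum [13,14,19]. Boost-by-majority [6] and drifting games [17,20] give finer bounds for binary or $[-1,1]$-valued hypotheses with a known edge. Grubb and Bagnell [10] use a cosine as their edge, but take it with a functional gradient, in the norm of the sample distribution and not of the boosting weights.

The closest precedents for our upper bound are the following two. Schapire and Singer [18] show that the best vote that is constant on the cells of a partition has $Z_t=2\sum_j\sqrt{W_j^+W_j^-}$, where $W_j^\pm$ are the class weights in cell $j$. Nishiyama [12] gives the sharp bound on such Bhattacharyya coefficients in terms of means and variances. For the laws of $yh_t$ and $-yh_t$, his bound is $\sqrt{1-\rho_t^2}$. This factor could therefore be obtained by fitting one free value to each level set of $h_t$. When $h_t$ is injective on $\mathcal S$, however, that amounts to memorizing the labels. We use one fixed increasing function and one scalar per round, which also allows us to bound the true risk.

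Several tools are borrowed. The function $\sqrt{1+z^2}-z$ is known as Matsushita's surrogate loss [16], and as a deformed exponential of $-z$ [11]. In [16] it is applied to the whole classifier, whereas we multiply one such factor per round. Damping large values logarithmically, so as to get exponential bounds from second moments, is Catoni's idea in mean estimation [3]. Our lower bounds use random weak hypotheses, after Freund [6], and changes of measure, after Chernoff [4]. The two terms of Theorem 6 parallel those of the Fuk–Nagaev inequality [9], and its algorithm gives up on some examples, as in [6,17].

## 3. A hyperbolic generalization of AdaBoost

AdaBoost$_{\rm hyp}$ is the algorithm of Fig. 1 with $f_t=\operatorname{arsinh}(\alpha_th_t)$. Since $\operatorname{arsinh}$ is odd and $e^{-\operatorname{arsinh}z}=\sqrt{1+z^2}-z$, the update is

$$w_{t+1,i}=w_{t,i}\,\frac{\sqrt{1+\alpha_t^2h_t(\boldsymbol x_i)^2}-\alpha_ty_ih_t(\boldsymbol x_i)}{Z_t(\alpha_t)},\qquad Z_t(\alpha)=\mathbf E_{\boldsymbol w_t}\Big[\sqrt{1+\alpha^2h_t^2}-\alpha yh_t\Big].\tag{3}$$

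Let

$$\sigma_t=\big(\mathbf E_{\boldsymbol w_t}h_t^2\big)^{1/2}\le h_t^\star,\qquad\rho_t=\frac{\mathbf E_{\boldsymbol w_t}[yh_t]}{\sigma_t}=\frac{h_t^\star}{\sigma_t}\,\mu_t\in[-1,1].$$

We set aside two trivial cases. If $\sigma_t=0$, then $h_t$ vanishes on $\mathcal S$ and is discarded. If $|\rho_t|=1$, then $yh_t$ is a nonzero constant on $\mathcal S$, and $h_t$ alone achieves any desired margin.

The *closed-form version* of the algorithm takes

$$\alpha_t=\frac{\rho_t}{\sigma_t\sqrt{1-\rho_t^2}}.\tag{4}$$

The *line-search version* minimizes the convex function $Z_t(\alpha)$. If there is no minimizer, it takes any $\alpha_t$ whose value is within $2^{-t}$ of the infimum and no larger than that of (4).

### 3.1. Basic properties

**Lemma 1.** *For $\{-1,+1\}$-valued weak hypotheses, both versions coincide with discrete AdaBoost.*

**Proof.** Here $\sigma_t=1$ and $\rho_t=1-2\epsilon_t$, where $\epsilon_t$ is the weighted error of $h_t$. The function $Z_t(\alpha)=\sqrt{1+\alpha^2}-\alpha\rho_t$ is minimized by (4). The vote is

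$$f_t=\operatorname{arsinh}(\alpha_t)\,h_t=\frac12\ln\frac{1+\rho_t}{1-\rho_t}\;h_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}\;h_t.\qquad\square$$

**Theorem 1.** *For arbitrary real-valued weak hypotheses, all $\theta\in(-1,1)$ and all $T\ge1$, both versions satisfy*

$$\nu_{\boldsymbol u,H_T,\theta}\le c_\theta\prod_{t=1}^T\sqrt{1-\rho_t^2}\le c_\theta\exp\Big(-\frac12\sum_{t=1}^T\Big(\frac{h_t^\star}{\sigma_t}\Big)^2\mu_t^2\Big).\tag{5}$$

**Proof.** By concavity of the square root, $Z_t(\alpha)\le\sqrt{1+\alpha^2\sigma_t^2}-\alpha\sigma_t\rho_t$. At (4), the right-hand side equals $\sqrt{1-\rho_t^2}$. Apply (1) and $1-a\le e^{-a}$. $\square$

Compared with (2), each term of the exponent is multiplied by $(h_t^\star/\sigma_t)^2\ge1$. For a $\{-1,0,+1\}$-valued rule that is nonzero on weight $\pi$, this factor is $1/\pi$. We claim no credit for the absence of the Bayes term, which can also be removed from (2) by using inequality (14) of [15].

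### 3.2. AdaBoost$_{\rm hyp}$ under an arbitrary normalization

A *normalization* $N$ assigns a nonnegative number to the law of each finitely supported real random variable, subject to two axioms:

- **(N1)** $N(1)=1$, and $N(c\zeta)=|c|N(\zeta)$ for all real $c$.
- **(N2)** If $\mathbf E(|\zeta|-a)_+\le\mathbf E(|\zeta'|-a)_+$ for all $a\ge0$, then $N(\zeta)\le N(\zeta')$.

By (N2), $N(\zeta)$ depends only on the law of $|\zeta|$. The hypothesis of (N2) implies $\mathbf E\psi(|\zeta|)\le\mathbf E\psi(|\zeta'|)$ for every convex nondecreasing $\psi$. Hence the $L_p$ norms, $1\le p\le\infty$, are normalizations, and so are the Orlicz norms scaled to meet (N1).

Write $N_{\boldsymbol w}(h)$ for the value of $N$ on the law of $h(\boldsymbol x)$ under $\boldsymbol w$. For $0<\gamma<1$, the weak learning assumption is:

> **WLA$(N,\gamma)$.** Given any $\boldsymbol w$, the weak learner returns $h$ with $|\mathbf E_{\boldsymbol w}[yh]|>\gamma N_{\boldsymbol w}(h)$.

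Apart from the strict inequality, the assumption of [15] is the case $N=L_\infty$. It is the most demanding case, since the axioms give $N(\zeta)\le\max|\zeta|$.

Call a finitely supported $\zeta$ *admissible* if $\mathbf E\zeta>\gamma N(\zeta)$. Define

$$B(\zeta)=\sum_v\sqrt{\mathbf{Pr}[\zeta=v]\,\mathbf{Pr}[\zeta=-v]},\qquad Z^\star=Z^\star(N,\gamma)=\sup_{\zeta\text{ admissible}}B(\zeta).$$

Let $\eta$ be the conditional mean of the sign of $\zeta$ given $|\zeta|$, with $\eta=0$ when $\zeta=0$. Then

$$\mathbf E\zeta=\mathbf E\big[|\zeta|\eta\big],\qquad B(\zeta)=\mathbf E\sqrt{1-\eta^2}.\tag{6}$$

Taking $\zeta\in\{-1,+1\}$ with mean decreasing to $\gamma$ shows that $Z^\star\ge\sqrt{1-\gamma^2}$.

**Theorem 2.** *For every normalization $N$ and every $\gamma$ such that WLA$(N,\gamma)$ holds, the line-search version satisfies*

$$\nu_{\boldsymbol u,H_T,\theta}\le c_\theta\,e^{1/Z^\star}(Z^\star)^T$$

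*for all $T$ and $\theta$. The factor $e^{1/Z^\star}$ can be dropped if every line search has a minimizer.*

**Proof.** The key is that the value of the line search is itself a Bhattacharyya coefficient.

**Lemma 2.** *Let $\zeta$ be finitely supported with $\mathbf E\zeta>0$, and let $G(\alpha)=\mathbf E\sqrt{1+\alpha^2\zeta^2}-\alpha\mathbf E\zeta$. There is a variable $\zeta'$ with $|\zeta'|=|\zeta|$, $\mathbf E\zeta'=\mathbf E\zeta$ and $B(\zeta')=\inf_\alpha G(\alpha)$.*

**Proof.** If $\zeta\ge0$, then $\inf G=\mathbf{Pr}[\zeta=0]=B(\zeta)$, and we take $\zeta'=\zeta$. Otherwise $G'(0)<0$ and $G'(+\infty)=\mathbf E|\zeta|-\mathbf E\zeta>0$. So $G$ has a minimizer $\alpha>0$, at which

$$\mathbf E\zeta=\mathbf E\frac{\alpha\zeta^2}{\sqrt{1+\alpha^2\zeta^2}}.\tag{7}$$

Obtain $\zeta'$ by giving $|\zeta|$ a new random sign, with conditional mean $\alpha|\zeta|/\sqrt{1+\alpha^2\zeta^2}$. By (6) and (7), $\mathbf E\zeta'=\mathbf E\zeta$ and

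$$B(\zeta')=\mathbf E\frac1{\sqrt{1+\alpha^2\zeta^2}}=\mathbf E\sqrt{1+\alpha^2\zeta^2}-\mathbf E\frac{\alpha^2\zeta^2}{\sqrt{1+\alpha^2\zeta^2}}=G(\alpha).\qquad\square$$

At round $t$, one of the variables $\pm yh_t$ is admissible under $\boldsymbol w_t$. Call it $\zeta$. The variable $\zeta'$ of Lemma 2 has the same mean and the same value of $N$, so it is admissible too. Therefore

$$\inf_\alpha Z_t(\alpha)\le Z^\star.\tag{8}$$

The theorem follows from (1) and $\prod_t(Z^\star+2^{-t})\le e^{1/Z^\star}(Z^\star)^T$. $\square$

For the $L_p$ norms the rate is explicit. Throughout, $q=p/(p-1)$.

**Lemma 3.** *If $2\le p\le\infty$, then $Z^\star(L_p,\gamma)=\sqrt{1-\gamma^2}$. If $1<p<2$ and $\gamma_p=\sqrt{p(2-p)}$, then*

$$Z^\star(L_p,\gamma)=\begin{cases}1-(2-p)(\gamma/\gamma_p)^q&\text{if }\gamma<\gamma_p,\\[2pt]\sqrt{1-\gamma^2}&\text{if }\gamma\ge\gamma_p.\end{cases}$$

**Proof.** By (6) and Hölder's inequality, every admissible $\zeta$ has $\|\eta\|_q>\gamma$. For $p\ge2$ this gives $\mathbf E\eta^2>\gamma^2$, and Jensen's inequality gives $B(\zeta)\le\sqrt{1-\gamma^2}$.

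Let $p<2$ and $g(s)=\sqrt{1-s^{2/q}}$, so that $B(\zeta)=\mathbf Eg(|\eta|^q)$. In terms of $c=g(s)$,

$$\frac{1-g(s)}s=(1-c)^{1-q/2}(1+c)^{-q/2}.$$

The logarithmic derivative in $c$ is $((q-1)c-1)/(1-c^2)$. So the minimum is at $c=p-1$, that is, at $s=\gamma_p^q$. Hence the line $1-(2-p)s/\gamma_p^q$ lies above $g$ and is tangent to it at $\gamma_p^q$.

With $a=s^{2/q}$, we have $-1/g'(s)=qa^{q/2-1}\sqrt{1-a}$, which decreases for $a\ge2-p$. Since $\gamma_p^2\ge2-p$, the function $g$ is concave on $[\gamma_p^q,1]$. Let $\bar g$ follow the line up to $\gamma_p^q$ and $g$ afterwards. It is a concave decreasing majorant of $g$, so $B(\zeta)\le\bar g(\gamma^q)$. This is the stated value.

We already know that $Z^\star\ge\sqrt{1-\gamma^2}$, so it remains to prove the lower bound for $p<2$ and $\gamma<\gamma_p$. Let $\zeta\in\{-1,0,+1\}$ be nonzero with probability $\pi$, and have mean $\pi\gamma_p$. It is admissible when $\pi>(\gamma/\gamma_p)^q$, and $B(\zeta)=1-(2-p)\pi$. $\square$

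We now turn to the true risk. Let $\mathcal S$ be drawn i.i.d. from a distribution $D$, and let $\boldsymbol u$ be uniform. Suppose that the weak hypotheses lie in a class $\mathcal H$ whose real multiples have pseudo-dimension $d\ge1$. This means that the sets $\{(\boldsymbol x,a):\alpha h(\boldsymbol x)\ge a\}$, for $\alpha\in\mathbb R$ and $h\in\mathcal H$, have VC dimension $d$. We make the usual measurability assumptions, and assume nothing about the range or the moments of $h$ under $D$.

**Theorem 3.** *Assume WLA$(N,\gamma)$, with $Z^\star\le1-4\tau$ for some $\tau>0$. Fix $\theta\in[0,1)$ and $\delta\in(0,1)$, and let*

$$J=\lceil\tau^{-1}\ln(1/\tau)\rceil,\qquad T=\lfloor\tau^{-1}\ln(mc_\theta)\rfloor+1.$$

*In Fig. 1, choose $\alpha_t$ with $Z_t(\alpha_t)\le1-3\tau$. Let $f_t$ be $\operatorname{arsinh}(\alpha_th_t)$, rounded down to a multiple of $\tau$ and truncated to $[-J\tau,J\tau]$. Then, with probability at least $1-\delta$,*

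$$\nu_{D,H_T,\theta}\le\frac2m\Big(dT\log_2(4mJ+1)+\log_2\frac2\delta\Big).$$

**Proof.** Such an $\alpha_t$ exists by (8). We have $yf_t\ge\min\{y\operatorname{arsinh}(\alpha_th_t)-\tau,\;J\tau\}$ and $e^{-J\tau}\le\tau$. The normalizer of the rounded vote is therefore at most

$$e^\tau(1-3\tau)+\tau\le e^\tau(1-2\tau)\le e^{-\tau}.$$

By (1), $\nu_{\boldsymbol u,H_T,\theta}<1/m$, so it is zero.

The value $f_t(\boldsymbol x)$ is determined by the $2J$ comparisons $\alpha_th_t(\boldsymbol x)\ge\sinh(j\tau)$, $-J<j\le J$. By Sauer's lemma, a class of VC dimension $d$ has at most $(n+1)^d$ traces on $n$ points. So the possible sets $\{(\boldsymbol x,y):e^{yH_T(\boldsymbol x)}\le c_\theta\}$ have at most $\Pi=(4mJ+1)^{dT}$ traces on any $2m$ examples. By the double-sample bound [2], for $m\varepsilon\ge8$, the probability that one of these sets has measure above $\varepsilon$ and misses $\mathcal S$ is at most $2\Pi\,2^{-\varepsilon m/2}$. Set this equal to $\delta$. $\square$

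Thus the rounded algorithm boosts both labels and confidences whenever $Z^\star<1$. Under WLA$(L_2,\gamma)$, we may take $\tau=\gamma^2/8$ and use (4). Then $\tilde O(d/(\gamma^2\varepsilon))$ examples suffice for true margin error $\varepsilon$.

### 3.3. No booster has a better exponent

A *$T$-round booster* is any procedure, possibly randomized, that sees $\mathcal S$, adaptively submits $\boldsymbol w_1,\dots,\boldsymbol w_T$, and receives $h_1,\dots,h_T$. It then chooses any $F:\mathbb R^T\to\{-1,+1\}$ and predicts $F(h_1(\boldsymbol x),\dots,h_T(\boldsymbol x))$. It may know $N$, $\gamma$ and $T$.

We say that *risk $\varepsilon$ can be forced* on a family of boosters if there are a sample and a randomized weak learner, always obeying WLA$(N,\gamma)$, against which each booster of the family has empirical risk at least $\varepsilon$ with probability at least $1/2$. Our samples will consist of $m$ distinct observations, half in each class, with $\boldsymbol u$ uniform.

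**Theorem 4.** *For every normalization $N$, every $\gamma\in(0,1)$, every $z\in(0,Z^\star)$ and all large enough $T$, risk $z^T$ can be forced on all $T$-round boosters.*

**Proof.** We first show that a weak learner can imitate independent copies of any admissible variable, whatever weights it is given.

**Lemma 4.** *Let $\zeta$ be admissible, with support $\mathcal V$. Put*

$$M=\max|\zeta|,\qquad\pi=\mathbf{Pr}[|\zeta|=M],\qquad\kappa=\frac{\pi\,(\mathbf E\zeta-\gamma N(\zeta))}{2M},\qquad L=\frac{4T|\mathcal V|^2}{\kappa^2}.$$

*Let $\zeta_{t,i}$, for $t\le T$ and $i\le m$, be independent copies of $\zeta$. There is a weak learner that always obeys WLA$(N,\gamma)$ and has the following property against any booster. With probability at least $3/4$, all but at most $TL$ indices $i$ satisfy $y_ih_t(\boldsymbol x_i)=\zeta_{t,i}$ for every $t\le T$.*

**Proof.** At round $t$, condition on the past and on $\boldsymbol w=\boldsymbol w_t$. The variables $\zeta_{t,i}$ are independent of these. Call $i$ *light* if $w_i\le1/L$. At most $L$ indices are not light. Put $\tilde\zeta_i=\zeta_{t,i}$ for light $i$, and $\tilde\zeta_i=b:=\mathbf E|\zeta|$ for the others.

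The learner returns $h_t(\boldsymbol x_i)=y_i\tilde\zeta_i$ if this obeys the WLA. Otherwise it returns $h_t(\boldsymbol x_i)=y_i$, which always does. It suffices to show that the second case has probability at most $1/(4T)$.

Let $P$ be the law of $\zeta$ and $I$ the indicator function. For $v\in\mathcal V$, the variable

$$e_v=\sum_{i\text{ light}}w_i\big(I[\zeta_{t,i}=v]-P(v)\big)$$

is centred and has variance at most $P(v)/L$. By Chebyshev's inequality, $|e_v|\le\kappa/|\mathcal V|$ for all $v$, except with probability at most $1/(4T)$. Suppose that this holds, and let $W$ be the total light weight. For every function $\psi$,

$$\big|\mathbf E_{\boldsymbol w}\psi(\tilde\zeta)-W\,\mathbf E\psi(\zeta)-(1-W)\psi(b)\big|\le\kappa\max_{\mathcal V}|\psi|.$$

Taking $\psi(v)=v$ gives $\mathbf E_{\boldsymbol w}\tilde\zeta\ge\mathbf E\zeta-\kappa M$. Now take $\psi(v)=(|v|-a)_+$ with $a\ge0$. Jensen's inequality gives $\psi(b)\le\mathbf E\psi(\zeta)$, so

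$$\mathbf E_{\boldsymbol w}(|\tilde\zeta|-a)_+\le\mathbf E(|\zeta|-a)_++\kappa(M-a)_+\le\mathbf E\big((1+\kappa/\pi)|\zeta|-a\big)_+.$$

For the last step, note that when $a\le M$ the rescaling adds $\kappa M$ to the contribution of the atom $|\zeta|=M$. By (N1) and (N2), $N_{\boldsymbol w}(\tilde\zeta)\le(1+\kappa/\pi)N(\zeta)$. Since $\gamma N(\zeta)<M$,

$$\mathbf E_{\boldsymbol w}\tilde\zeta-\gamma N_{\boldsymbol w}(\tilde\zeta)>\mathbf E\zeta-\gamma N(\zeta)-2\kappa M/\pi=0.\qquad\square$$

Fix an admissible $\zeta$ with law $P$ and $B=B(\zeta)>0$. Consider the ideal vectors $y_i(\zeta_{1,i},\dots,\zeta_{T,i})$, which range over a finite set. By the law of large numbers, as $m\to\infty$, the least empirical risk of any function of these vectors tends in probability to

$$R=\frac12\sum_{\boldsymbol v}\min\{P^{\otimes T}(\boldsymbol v),\,P^{\otimes T}(-\boldsymbol v)\}.$$

Let $Q(v)=\sqrt{P(v)P(-v)}/B$. On the support of $Q$, let $\ell(v)=\frac12\ln(P(v)/P(-v))$, and put $s=(\mathbf E_Q\ell^2)^{1/2}$. As $Q$ is symmetric and $\ell$ is odd, $\mathbf E_Q\ell=0$. Jensen's inequality gives

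$$R=\tfrac12B^T\,\mathbf E_{Q^{\otimes T}}\exp\Big(-\Big|\sum_t\ell(v_t)\Big|\Big)\ge\tfrac12B^Te^{-s\sqrt T}.$$

For large $m$, the least ideal risk is at least $3R/4$ with probability at least $3/4$, and $TL/m\le R/4$. By Lemma 4, we can force risk

$$\tfrac14B^Te^{-s\sqrt T}.\tag{9}$$

It remains to choose $\zeta$ with $B>z$. $\square$

### 3.4. Discussion

Theorems 2 and 4 show that $-\ln Z^\star(N,\gamma)$ is the exact optimal error exponent, and that a single algorithm attains it for all $N$ and $\gamma$. They do not settle factors that are subexponential in $T$. Boost-by-majority [6] gains such a factor in the binary case. Also, the weak hypotheses in Theorem 4 are unrestricted, and a simple base class can permit fewer rounds [1].

#### 3.4.1. The shape of the vote

Consider the variable $\zeta'$ built from a minimizer $\alpha$ in Lemma 2. Its law $P'$ satisfies $P'(v)/P'(-v)=e^{2\operatorname{arsinh}(\alpha v)}$. For any odd function $f$, the inequality of arithmetic and geometric means gives $\mathbf Ee^{-f(\zeta')}\ge B(\zeta')$. Equality holds only if $f(v)=\operatorname{arsinh}(\alpha v)$ on the support. So once $|\zeta'|$ takes three positive values, every linear, clipped or thresholded vote has a strictly larger normalizer.

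On other distributions a linear vote may do better. One can then use, at each round, whichever of the two votes has the smaller normalizer. Theorems 1 and 2 remain valid, and no round makes less progress than a step of real AdaBoost from the same weights.

#### 3.4.2. Computations

We have $1-\rho_t^2=\min_c\mathbf E_{\boldsymbol w_t}(y-ch_t)^2$. The weak learner that optimizes the factor of round $t$ in (5) therefore performs weighted least squares, as in Gentle AdaBoost [8].

The closed-form version costs $O(m)$ arithmetic operations and square roots per round, besides the weak learner. It needs no logarithm or exponential, even for prediction: $H_T(\boldsymbol x)\ge0$ exactly when $\prod_t\big(\sqrt{1+\alpha_t^2h_t(\boldsymbol x)^2}+\alpha_th_t(\boldsymbol x)\big)\ge1$.

## 4. Comparison with linear votes

A booster is *linear* if it predicts $\operatorname{sign}(\alpha_0+\sum_t\alpha_th_t(\boldsymbol x))$. The coefficients may have any signs and may be chosen after the last round, so totally corrective algorithms are included. For independent copies $\zeta_1,\dots,\zeta_T$ of $\zeta$, let

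$$\Delta_T(\zeta)=\inf_{\boldsymbol\alpha\in\mathbb R^T\setminus\{\boldsymbol 0\}}\mathbf{Pr}\Big[\sum_t\alpha_t\zeta_t<0\Big].$$

**Lemma 5.** *If $\zeta$ is admissible and $\Delta=\Delta_T(\zeta)>0$, then risk $\Delta/4$ can be forced on all linear $T$-round boosters. A sample of size $O(T/\Delta^2+TL/\Delta)$ suffices, with $L$ as in Lemma 4.*

**Proof.** Use the learner of Lemma 4. Over a class of VC dimension $T$, the expected largest deviation between probabilities and frequencies in $n$ independent draws is $O(\sqrt{T/n})$ [5]. Apply this to homogeneous halfspaces, within each of the two classes. If $m\ge CT/\Delta^2$ for a large absolute constant $C$, the following holds with probability at least $3/4$. For every $\boldsymbol\alpha\ne\boldsymbol 0$, at least a fraction $3\Delta/4$ of each class has $\sum_t\alpha_t\zeta_{t,i}<0$.

Choose a class $y$ with $y\alpha_0\le0$. On the event of Lemma 4, all but $TL$ of these examples of class $y$ are misclassified. The risk is then at least $3\Delta/8-TL/m$, which is at least $\Delta/4$ for $m\ge8TL/\Delta$. If $\boldsymbol\alpha=\boldsymbol 0$, the risk is $1/2$. $\square$

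### 4.1. General normalizations

Define

$$Z^{\rm lin}=\sup_{\zeta\text{ admissible}}\ \inf_{a\in\mathbb R}\mathbf Ee^{-a\zeta}.$$

By (1), real AdaBoost has empirical risk $O((Z^{\rm lin})^T)$, with the same convention as ours for line searches without a minimizer. Theorem 4 thus implies $Z^\star\le Z^{\rm lin}$. No other linear booster narrows this gap.

**Theorem 5.** *For every $N$, every $\gamma$, every $z\in(0,Z^{\rm lin})$ and all large enough $T$, risk $z^T$ can be forced on all linear $T$-round boosters.*

**Proof.** Choose an admissible $\zeta$ with $z':=\inf_a\mathbf Ee^{-a\zeta}>z$. Flipping its sign independently with a small probability preserves both strict inequalities, so we may assume that $\zeta$ takes both signs. The infimum is then attained at some $a$, and the law $Q(v)=\mathbf{Pr}[\zeta=v]e^{-av}/z'$ is centred.

Let $\boldsymbol\alpha\ne\boldsymbol 0$ and $S=\sum_t\alpha_t\zeta_t$, and work under $Q^{\otimes T}$. Expanding the fourth power gives $\mathbf ES^4\le K(\mathbf ES^2)^2$, where $K$ is the larger of $3$ and the kurtosis of $Q$. By the Hölder and Cauchy–Schwarz inequalities,

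$$\mathbf ES^2/K\le(\mathbf E|S|)^2=4\big(\mathbf E(-S)_+\big)^2\le4\,\mathbf ES^2\;Q^{\otimes T}[S<0].$$

So $Q^{\otimes T}[S<0]\ge1/(4K)$. By Chebyshev's inequality, there is a constant $C$, depending only on $\zeta$, such that $Q^{\otimes T}[a\sum_t\zeta_t<-C\sqrt T]\le1/(8K)$. The original law has density $(z')^T\exp(a\sum_t\zeta_t)$ with respect to $Q^{\otimes T}$. Hence $\Delta_T(\zeta)\ge(z')^Te^{-C\sqrt T}/(8K)$, and Lemma 5 applies. $\square$

### 4.2. $L_p$ normalizations

For finite $p$, linear votes lose exponential convergence altogether, even when $\gamma$ is close to $1$.

**Theorem 6.** *Let $1<p<\infty$ and $r=\min\{p,2\}$, and consider WLA$(L_p,\gamma)$.*

*(i) Risk $\beta/80$ can be forced on all linear $T$-round boosters, where*

$$\beta=\min\Big\{1,\ (1-2^{1-p})\Big(\frac{1-\gamma}{2\gamma}\Big)^p(4T)^{1-p}\Big\}.$$

*A sample of size polynomial in $T$, $1/\beta$ and $1/(1-\gamma)$ suffices.*

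*(ii) Let $\lambda=(\gamma/(12q))^{1/(r-1)}$. There is a linear booster, given $p$, $\gamma$ and $T$, whose empirical risk is always at most*

$$e^{-\lambda\gamma T/3}+\frac{4q}{p-1}\cdot\frac{6^p}{\gamma^pT^{p-1}}.$$

**Proof of (i).** Let $K=\lfloor\log_2(4T)\rfloor$. Let $X$ take each of the values $\pm2^k$, $1\le k\le K$, with probability $\beta2^{-k-1}$, and be zero otherwise. Then

$$\mathbf E|X|^p\le\frac{\beta(4T)^{p-1}}{1-2^{1-p}}\le\Big(\frac{1-\gamma}{2\gamma}\Big)^p.$$

The variable $\zeta=1+X$ has mean $1$ and $\gamma\|\zeta\|_p\le(1+\gamma)/2$, so it is admissible.

Let $\sum_t|\alpha_t|=1$. The indices with $|\alpha_t|\ge1/(2T)$ carry at least half of this sum. For such an index, the least integer $k$ with $2^k|\alpha_t|>1$ lies in $\{1,\dots,K\}$, and so

$$\mathbf{Pr}[|\alpha_tX_t|>1]\ge\beta2^{-k}\ge\beta|\alpha_t|/2.$$

By independence, $\max_t|\alpha_tX_t|>1$ with probability at least $1-e^{-\beta/4}\ge\beta/5$.

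Condition on magnitudes $|X_t|$ for which this occurs. By symmetry, with probability at least $1/4$, a chosen term of largest magnitude is negative and the other terms have a nonpositive sum. In that case $\sum_t\alpha_t\zeta_t<\sum_t\alpha_t-1\le0$. Thus $\Delta_T(\zeta)\ge\beta/20$, and Lemma 5 applies. The claim on the sample size follows from $|\mathcal V|\le2K+1$, $M\le4T+1$, $\pi\ge\beta/(8T)$ and $\mathbf E\zeta-\gamma\|\zeta\|_p\ge(1-\gamma)/2$. $\square$

**Proof of (ii).** We mix exponential weights with weights that decay polynomially. Put $\chi=\lambda^{p-r}(r/p)^p\in(0,1]$. For $s>0$, let

$$\omega_0(s)=(1+s/p)^{-p},\qquad\omega(s)=(1-\chi)e^{-s}+\chi\,\omega_0(s).$$

Set $\omega(s)=0$ for $s\le0$, and let $\phi(s)=\int_s^\infty\omega$. On $(-\infty,0]$, the function $\phi$ takes its largest value, $1-\chi+\chi q\ge1$. On $(0,\infty)$, we have $\chi\omega_0\le\omega\le\omega_0$ and $-\omega\le\omega'\le0$.

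**Lemma 6.** *For all real $s$ and $v$,*

$$\phi(s+v)-\phi(s)\le\omega(s)\big(-v+|v|^r+eq\lambda^{r-p}|v|^p\big).$$

**Proof.** For $s\le0$, the left-hand side is nonpositive and the right-hand side is zero. Let $s>0$. Integrating $\omega'\ge-\omega$ gives

$$\phi(s+v)-\phi(s)\le\omega(s)(e^{-v}-1).$$

For $v\ge-1$ this suffices, because $e^{-v}-1+v\le\min\{v^2,|v|\}\le|v|^r$. For $v=-a$ with $1\le a\le p$ it also suffices, because $a-1\le a\ln a\le p\ln a$ gives $e^a\le ea^p$, and $q\lambda^{r-p}\ge1$.

Finally, let $v=-a$ with $a>p$, and put $b=\min\{a,s\}$. Then

$$\phi(s-a)-\phi(s)\le\omega_0(s)\int_0^b\Big(\frac{p+s}{p+s-x}\Big)^pdx\le\omega_0(s)\int_0^b\Big(\frac{p+b}{p+b-x}\Big)^pdx\le q\Big(1+\frac bp\Big)^p\omega_0(s).$$

Since $1+b/p\le2a/p$ and $\omega_0\le\omega/\chi$, this is at most $q(2/r)^p\lambda^{r-p}a^p\,\omega(s)$. The factor $(2/r)^p$ equals $1$ for $p\ge2$, and is at most $e^{2-p}\le e$ for $p<2$. $\square$

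The booster multiplies each $h_t$ by a constant so that $\mathbf E_{\boldsymbol w_t}|h_t|^p=1$ and $\mathbf E_{\boldsymbol w_t}[yh_t]>\gamma$. For $t\ge0$, it sets

$$H_t=\frac{2\lambda}3\sum_{k=1}^th_k,\qquad s_{t,i}=y_iH_t(\boldsymbol x_i)+\frac{(T-t)\lambda\gamma}3,\qquad w_{t+1,i}\propto u_i\,\omega(s_{t,i}).$$

Let $\Phi_t=\sum_iu_i\phi(s_{t,i})$ and $s_0=\lambda\gamma T/3$, so that $\Phi_0=\phi(s_0)<\phi(0)$. As long as $\Phi_{t-1}\le\Phi_0$, some $s_{t-1,i}$ is positive, and $\boldsymbol w_t$ is well defined.

Under $\boldsymbol w_t$, the increment $v_i=s_{t,i}-s_{t-1,i}$ has mean at least $\lambda\gamma/3$, and $\|v\|_r\le\|v\|_p\le\lambda$. The mean of the bracket in Lemma 6 is therefore at most

$$-\lambda\gamma/3+(1+eq)\lambda^r\le-\lambda\gamma/3+4q\lambda^r=0.$$

So $\Phi_t\le\Phi_{t-1}$ at every round. Since $s_{T,i}=y_iH_T(\boldsymbol x_i)$, the empirical risk is at most

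$$\Phi_T\le\phi(s_0)\le e^{-s_0}+q\chi\Big(\frac p{s_0}\Big)^{p-1}=e^{-s_0}+\frac{4q}{p-1}\cdot\frac{(3r)^p}{\gamma^pT^{p-1}}.\qquad\square$$

**Corollary 1.** *Let $1<p<\infty$, $\gamma\le1/4$ and $\varepsilon<1/80$. The least number of rounds in which a linear booster can guarantee empirical risk at most $\varepsilon$ under WLA$(L_p,\gamma)$ is*

$$\Theta\Big(\frac1{\gamma^2}\ln\frac1\varepsilon+\Big(\frac1{\gamma^p\varepsilon}\Big)^{1/(p-1)}\Big).$$

*The implied constants depend only on $p$, and are absolute for $p\ge2$.*

**Proof.** For the upper bound, make each term in Theorem 6(ii) at most $\varepsilon/2$. When $p<2$, the first term requires $O(\gamma^{-q}\ln(1/\varepsilon))$ rounds, which is $O((\gamma^p\varepsilon)^{-1/(p-1)})$.

Theorem 6(i) gives the second term of the lower bound. For the first, apply (9) to $\zeta\in\{-1,+1\}$ with mean $2\gamma$. Here $B\ge e^{-3\gamma^2}$ and $s\le3\gamma$. So $\varepsilon\ge\frac14\exp(-3\gamma^2T-3\gamma\sqrt T)$, which forces $T=\Omega(\gamma^{-2}\ln(1/\varepsilon))$. $\square$

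| Normalization | AdaBoost$_{\rm hyp}$ | Best linear booster |
|---|---|---|
| $L_\infty$ | $\gamma^{-2}\ln(1/\varepsilon)$ | $\gamma^{-2}\ln(1/\varepsilon)$ |
| $L_p$, $2\le p<\infty$ | $\gamma^{-2}\ln(1/\varepsilon)$ | $\gamma^{-2}\ln(1/\varepsilon)+\gamma^{-q}\varepsilon^{-1/(p-1)}$ |
| $L_p$, $1<p<2$ | $\gamma^{-q}\ln(1/\varepsilon)$ | $\gamma^{-q}\varepsilon^{-1/(p-1)}$ |

*Fig. 2. Order of the worst-case number of rounds, for small $\gamma$ and $\varepsilon$. The rates in the first row are classical.*

## 5. Conclusion

Passing each weak hypothesis through an inverse hyperbolic sine replaces the largest output by the root mean square in the bound of Nock and Nielsen. The coefficients stay in closed form, and discrete AdaBoost remains a special case. With a line search, the error exponent is optimal for every normalization of the edge. Under every $L_p$ assumption with $1<p<\infty$, the worst-case error decays exponentially in $T$, while that of the best linear vote decays only as $T^{1-p}$. The optimal subexponential factors remain open, and we have not studied the algorithm experimentally.
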